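# Exact asymptotics of box-constrained semidefinite least squares with i.i.d. data at the critical scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Projecting a random matrix onto the intersection of the positive semidefinite cone and a box is a standard test for hybrid steepest-descent methods. We solve this problem in the limit of large dimension $n$. The off-diagonal data are i.i.d. with finite variance, the off-diagonal bounds are constants $\ell<u$ with $u>0$, and the diagonal is $d\sqrt n$ with $d>0$ fixed. This is the scale at which the cone and the box compete. We first show that both projections have deterministic limits in one Hilbert space, and that the solution converges, in normalized Frobenius norm, to the solution of a variational inequality in that space. We then solve this inequality. The limiting optimal value, entry distribution and eigenvalue distribution are explicit above a threshold in $d$, and are given by four scalar equations below it. Below the threshold we also obtain an iteration whose limiting error decreases at an explicit linear rate.

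**Keywords:** hybrid steepest-descent method, variational inequalities, semidefinite least squares, random matrices, graph matrices

## 1 Introduction

Let $K_1,K_2$ be closed convex subsets of a real Hilbert space with nonempty intersection $K$, and let $F$ be an operator on that space. The problem $VI(F,K)$ asks for $x^*\in K$ with
$$\langle F(x^*),x-x^*\rangle\ge0,\qquad\forall x\in K.$$
Yamada's hybrid steepest-descent method [2] avoids the projection $P_K$ by using a nonexpansive mapping whose fixed point set is $K$. Xu [1] implemented a modified and relaxed version (MRHSD) with $T=P_{K_1}P_{K_2}$, and ran it on random instances of
$$\min\left\{\tfrac12\|X-C\|_F^2:\ X\succeq0,\ H_L\le X\le H_U\right\}.\tag{1}$$
Here $F(X)=X-C$, and $T$ clips first the entries and then the eigenvalues. Problem (1) arises in the calibration of correlation and covariance matrices [3–5]. The convergence theory does not say what the solution of a random instance looks like, or whether the number of iterations must grow with the dimension.

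Much is known about random problems whose only linear constraints are on the diagonal. See [6–9] for the value and rank of the Max-Cut relaxation, and [10] for correlation matrices in high dimension. Problem (1), however, has of order $n^2$ inequality constraints. Exact asymptotics with so many constraints are available when a random rotation separates the two sets, through the kinematic formula [11] or approximate message passing [12,13]. In (1) both sets are deterministic. After one application of $T$, the entries are dependent and the matrix is not rotation invariant. The effect of a single entrywise nonlinearity on a spectrum is understood for kernel matrices [14]. Combinations of entrywise and spectral operations were studied heuristically in [15]. To our knowledge, no exact limit for (1) with an active box has been proved.

This article has three main results. They concern i.i.d. data with finite variance, constant off-diagonal bounds, and a diagonal of order $\sqrt n$ (Condition 2.1). After rescaling, this covers correlation matrices whose data and bounds are of order $n^{-1/2}$.

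First, we construct a Hilbert space in which every fixed composition of the two projections and linear combinations has a deterministic limit (Theorem 1). The solution of (1) converges to the solution of a variational inequality in this space (Theorem 2). Consequently the MRHSD method reaches a given normalized accuracy in a number of steps that stays bounded as $n\to\infty$.

Second, we solve the limiting problem for a fixed diagonal (Theorem 3). Below an explicit threshold, the entries of the solution are distributed as $t\xi+vG+s$ clipped to the box, where $\xi$ is the data entry and $G$ is an independent Gaussian. The eigenvalues follow the positive part of a shifted semicircle law. Four scalar equations give all the parameters.

Third, in the same regime we give an iteration with one projection onto each set per step, whose error in the limit $n\to\infty$ decreases at an explicit linear rate (Theorem 4).

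Several tools are borrowed. Our diagram matrices are graph matrices in the sense of [16]. Jones and Pesenti [17] passed vector iterations to a limiting diagram basis, and we do this for matrix iterations. The Gaussian and free Fock space constructions are classical [18,19]. The corrections in our iteration are modelled on [12,13], and the counting of low-rank matrices by sign patterns follows [21].

Section 2 collects lemmas and constructs the limit space. Section 3 proves the convergence theorems. Section 4 contains the explicit solution and the iteration, Section 5 treats examples, and Section 6 concludes.

## 2 Preliminaries

For $n\times n$ matrices we use
$$\langle X,Y\rangle=n^{-2}\operatorname{tr}(X^TY),\qquad\|X\|=n^{-1}\|X\|_F,\qquad\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}.$$
The matrix $\mathbf I=\sqrt n\,I$ and the all-ones matrix $\mathbf J$ have norm one. The first four lemmas are known.

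**Lemma 1.** *A metric projection $P$ onto a closed convex set satisfies $\|Px-Px'\|^2\le\langle Px-Px',x-x'\rangle$. If $f$ is Lipschitz and $X,Y$ are symmetric, then $\|f(X)-f(Y)\|_F\le\operatorname{Lip}(f)\|X-Y\|_F$.*

**Lemma 2** (Gaussian concentration). *An $L$-Lipschitz function of a standard Gaussian vector differs from its mean by more than $r$ with probability at most $2e^{-r^2/(2L^2)}$.*

**Lemma 3** (Warren's theorem, in the form given in [20]). *Any $M$ real polynomials of degree at most $k$ in $D\le M$ variables have at most $(8ekM/D)^D$ sign patterns in $\{-,0,+\}^M$.*

**Lemma 4** ([1, Theorem 2], for $F(x)=x-c$). *Let $T$ be a nonexpansive mapping on a real Hilbert space with a fixed point, and put $T^\lambda x=Tx-\lambda(Tx-c)$. Fix $\mu_1,\mu_2,\mu_3\in(0,2)$ and define the MRHSD iterates by*
$$\begin{aligned}\bar x_k&=\gamma_kx_k+(1-\gamma_k)T^{\mu_1\lambda''_{k+1}}x_k,\\ \tilde x_k&=\beta_kx_k+(1-\beta_k)T^{\mu_2\lambda'_{k+1}}\bar x_k,\\ x_{k+1}&=\alpha_k\bar x_k+(1-\alpha_k)T^{\mu_3\lambda_{k+1}}\tilde x_k.\end{aligned}$$
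*Assume $\alpha_k\in[0,1)$, $\beta_k,\gamma_k\in[0,1]$ and $0<\lambda_k',\lambda_k''\le\lambda_k<1$. If $0<\liminf\alpha_k\le\limsup\alpha_k<1$, $\beta_k\to1$, $\gamma_k\to1$, $\lambda_k\to0$ and $\sum\lambda_k=\infty$, then $x_k\to P_{\operatorname{Fix}T}\,c$ in norm.*

In the next lemma, no bound is assumed on the low-rank matrix itself.

**Lemma 5.** *Let $0<\delta\le1/10$ and $n\ge1/\delta$. Let $\mathcal N_\delta$ consist of the matrices $N$ with $\|N\|\le1$ that agree with a matrix of rank at most $\delta n$, except on the diagonal and at most $\delta n^2$ other positions. Then $\mathcal N_\delta$ is covered by $\exp(c_0n^2\delta\log(1/\delta))$ balls of radius $2\sqrt\delta$, where $c_0$ is an absolute constant.*

*Proof.* Add to the exceptional positions those with $|N_{ij}|>\delta^{-1/2}$. The resulting set $E$ has at most $3\delta n^2$ elements, so there are at most $(e/3\delta)^{3\delta n^2}$ choices for it. The unit ball of matrices supported on $E$ has a $\sqrt\delta$-net of size at most $(3/\sqrt\delta)^{3\delta n^2}$.

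Outside $E$ we have $N=UV^T$ with $U,V\in\mathbb R^{n\times\lceil\delta n\rceil}$. These entries are determined to within $\sqrt\delta$ by the signs of $(UV^T)_{ij}-k\sqrt\delta$ for integers $|k|\le1+1/\delta$. By Lemma 3 there are at most $(24e/\delta^2)^{4\delta n^2}$ sign patterns. Multiplying the three counts proves the lemma. ∎

We now state the assumptions, which hold for the rest of the article.

**Condition 2.1.**

1. $C$ is symmetric. The entries $C_{ij}$, $i<j$, are independent copies of a fixed random variable $\xi$ with $\mathbb E\xi^2<\infty$, and $\mathbb E\sum_iC_{ii}^2=o(n^2)$.
2. $K_1=S^n_+$, and $K_2$ is the set of symmetric matrices with
$$\ell\le X_{ij}\le u\quad(i\ne j),\qquad d_L\sqrt n\le X_{ii}\le d_U\sqrt n.$$
3. The constants satisfy $-\infty\le\ell<u\le\infty$, $u>0$, $0\le d_L<\infty$, $d_L\le d_U\le\infty$ and $d_U>0$.

A nonsymmetric $C$ can be replaced by its symmetric part without changing the solution of (1). We write $P_1,P_2$ for the projections onto $K_1,K_2$, and $X^*=P_KC$ for the solution. The point of $[\ell,u]$ nearest to a real number $x$ is denoted by $[x]$. All maps applied to $C$ below are Lipschitz uniformly in $n$, so we may assume $C_{ii}=0$.

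### The limit space

Let $\psi_0=1,\psi_1,\psi_2,\dots$ be the orthonormal basis of $L^2(\xi)$, possibly finite, obtained from the powers of $\arctan\xi$. These functions are bounded, and their linear span is closed under multiplication.

A *diagram* is a finite simple graph with two distinct ordered terminals, such that every vertex lies on a simple path between the terminals. Each edge $e$ is labelled by the index $a(e)\ge1$ of a basis function. Isomorphisms must preserve labels and each terminal, and isomorphic diagrams are identified. Let $|\sigma|$ be the number of inner (nonterminal) vertices of $\sigma$. Let $\sigma^T$ be $\sigma$ with its terminals exchanged.

Define $M_\sigma(i,i)=0$ and, for $i\ne j$,
$$M_\sigma(i,j)=n^{-|\sigma|/2}\sum_\iota\prod_e\psi_{a(e)}(C_{\iota(e)}).$$
The sum runs over injective maps of the vertices into $\{1,\dots,n\}$ that send the terminals to $i$ and $j$.

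Let $\langle\sigma,\tau\rangle$ be the number of isomorphisms from $\sigma$ to $\tau$, and let $\mathcal D$ be the resulting Hilbert space spanned by the diagrams. Adjoin two orthonormal vectors $\mathbf i,\mathbf j$, fixed by transposition, and put $M_{\mathbf i}=\mathbf I$, $M_{\mathbf j}=\mathbf J$. The limit space is
$$H=\{x\in\mathbb R\mathbf i\oplus\mathbb R\mathbf j\oplus\mathcal D:\ x^T=x\}.$$

Call an element *finite* if it is a finite linear combination of $\mathbf i$, $\mathbf j$ and diagrams, and define $M_h$ for finite $h$ by linearity. Independence and orthonormality give $\mathbb EM_\sigma(1,2)M_\tau(1,2)\to\langle\sigma,\tau\rangle$. Hence $\|M_h\|_{L^2}\to\|h\|$.

For a sequence of random matrices $X=X^{(n)}$, write $X\rightsquigarrow x$ if for every $\varepsilon>0$ some finite $h$ satisfies
$$\|x-h\|<\varepsilon,\qquad\limsup_n\|X-M_h\|_{L^2}<\varepsilon.$$
This relation is linear and implies $\|X\|_{L^2}\to\|x\|$, so limits are unique. By a diagonal argument, every $x\in H$ is the limit of some symmetric sequence. Also,
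$$X_k\rightsquigarrow x_k,\quad x_k\to x,\quad\lim_k\limsup_n\|X-X_k\|_{L^2}=0\quad\Longrightarrow\quad X\rightsquigarrow x.\tag{2}$$

The diagrams can be factored in two ways, one for each set in (1).

*Parallel factorization.* A *strand* is a diagram whose terminals are not adjacent and whose inner vertices induce a connected graph. Every diagram consists of a unique multiset of strands joined at the terminals, and possibly an edge between the terminals.

Take independent centered Gaussians $G_\tau$ of variance $\langle\tau,\tau\rangle$, one for each strand, independent of $\xi$. Let $\Omega$ be the probability space generated by these variables and $\xi$. Map $\mathbf j$ to $1$. Map the diagram with strands $\tau_1,\dots,\tau_k$ and terminal edge label $a$ (with $a=0$ if there is no such edge) to
$$\psi_a(\xi)\,{:}G_{\tau_1}\cdots G_{\tau_k}{:}\,,$$
where the colons denote the Wick product. The covariance of two Wick products is a sum over bijections of their factors, and Wick products span the Gaussian $L^2$ space [18]. This map therefore identifies $\mathbb R\mathbf j\oplus\mathcal D$ isometrically with $L^2(\Omega)$. Under this identification, $C\rightsquigarrow\xi$.

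*Series factorization.* A *block* is a diagram in which no inner vertex separates the terminals. Let $\mathcal P$ be the closed span of the blocks. Cutting at the separating vertices writes each diagram uniquely as a chain $b_1\otimes\dots\otimes b_k$ of blocks, and isomorphisms act block by block. Thus
$$\mathbb R\mathbf i\oplus\mathcal D=\bigoplus_{k\ge0}\mathcal P^{\otimes k},$$
with $\mathbf i$ as the empty chain. Put $R_bg=b\otimes g$ and $L_{\mathbf i}=\mathrm{id}$. For $\sigma=b_1\otimes\dots\otimes b_k$ put
$$L_\sigma=\sum_{r=0}^kR_{b_1}\cdots R_{b_{k-r}}\,R^*_{b_{k-r+1}^T}\cdots R^*_{b_k^T}.\tag{3}$$
Extend $L$ linearly to finite elements $h$ of $\mathbb R\mathbf i\oplus\mathcal D$. Then $L_h$ is bounded and $L_h^*=L_{h^T}$.

Let $\mathcal S$ be the closed span of the diagrams that are not blocks, so that $\mathcal D=\mathcal P\oplus\mathcal S$. Such a diagram is a strand, since every path between its terminals passes through one fixed inner vertex. Therefore
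$$\text{the elements of }\mathcal S\text{ are jointly Gaussian, centered and independent of }\xi.\tag{4}$$

**Lemma 6.** *Let $Q$ be a fixed simple graph with edge labels $a(e)\ge1$. Pin some vertices to distinct indices. Suppose $v$ vertices remain free, of which $v_0$ are isolated. The sum of $\prod_e\psi_{a(e)}(C_{\iota(e)})$ over the injective extensions $\iota$ has $L^2$ norm $O(n^{(v+v_0)/2})$.*

*Proof.* The terms for $\iota$ and $\iota'$ are orthogonal unless their images have the same edges. There are at most $n^v$ choices of $\iota$, and then $O(n^{v_0})$ choices of $\iota'$. ∎

Pinning only one terminal of a diagram gives
$$n^{-1}\sum_jM_\sigma(i,j)\to0\quad\text{in }L^2.\tag{5}$$

**Lemma 7.** *Let $h,g$ be finite.*

1. *If $h,g\in L^2(\Omega)$, then $M_h(1,2)M_g(1,2)-M_{hg}(1,2)\to0$ in $L^2$, where $hg$ is the product of random variables.*
2. *If $h,g\in\mathbb R\mathbf i\oplus\mathcal D$, then $\|n^{-1/2}M_hM_g-M_{L_hg}\|_{L^2}\to0$.*

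*Proof.* It suffices to treat two diagrams $\sigma,\tau$. Expand the product, and group the pairs of embeddings according to which vertices of $\sigma$ and $\tau$ have the same image. Call these vertices shared.

On an edge used by both embeddings, write $\psi_a\psi_b$ as $\delta_{ab}$ plus a finite combination of the $\psi_c$ with $c\ge1$. The edge is thus either deleted or relabelled. We obtain a fixed finite combination of the sums in Lemma 6. A free vertex is isolated only if it is shared and all its edges in $\sigma$ and $\tau$ are deleted. In that case all its neighbors are shared too.

(1) Let $D$ be the set of shared inner vertices. Then $v=|\sigma|+|\tau|-|D|$, so the normalized term has norm $O(n^{(v_0-|D|)/2})$. It tends to zero unless every vertex of $D$ is isolated.

If they all are, some strands of $\sigma$ are identified with strands of $\tau$ by isomorphisms and deleted, and the other strands have disjoint interiors. Summing over the isolated vertices gives the factor $n^{|D|}(1+o(1))$, which leaves the correct normalization for the remaining diagram. So we sum over partial matchings of the strands, and each matched pair is weighted by its inner product. This is the multiplication rule for Wick products [18]. The functions on the terminal edge multiply exactly.

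(2) First consider an entry $(i,j)$ with $i\ne j$. The last terminal of $\sigma$ and the first terminal of $\tau$ form a shared free vertex $o$. The two outer terminals are pinned and distinct. Let $D$ be the set of all shared vertices, and $D_0\subseteq D$ the set of isolated free vertices. Now $v=|\sigma|+|\tau|+2-|D|$, so the normalized term has norm
$$O\big(n^{(1-|D\setminus D_0|)/2}\big).$$

The set $D_0$ is a union of components of $\sigma-(D\setminus D_0)$, none containing the pinned terminal. The same holds in $\tau$. Since $\sigma$ is connected and $o\in D$, we have $D\ne D_0$. Only the terms with $D\setminus D_0=\{w\}$ for a single vertex $w$ can therefore survive.

Every component of $\sigma-w$ contains a terminal of $\sigma$, and likewise for $\tau$. So either $D=\{o\}$, or $D_0$ is the component of $o$ in both $\sigma-w$ and $\tau-w$. The first case gives $\sigma\otimes\tau$. In the second case, the last $r\ge1$ blocks of $\sigma$, reversed, are identified by an isomorphism with the first $r$ blocks of $\tau$ and deleted. Conversely, every such isomorphism gives a surviving term, unless it removes both diagrams completely. The isolated vertices again supply the correct normalization. These are exactly the terms of $L_\sigma\tau$ in (3), apart from $\langle\sigma^T,\tau\rangle\mathbf i$.

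Finally, the $i$th diagonal entry is $\sqrt n\cdot n^{-1}\sum_kM_\sigma(i,k)M_{\tau^T}(i,k)$. By part (1) and (5), the average tends in $L^2$ to $\langle\sigma,\tau^T\rangle$. This gives the remaining term. ∎

Part (1) and (5) also show that $\langle M_\sigma,M_\tau\rangle\to\langle\sigma,\tau\rangle$ in $L^1$. By approximation,
$$X\rightsquigarrow x,\quad X'\rightsquigarrow x'\quad\Longrightarrow\quad\langle X,X'\rangle\to\langle x,x'\rangle\ \text{ in }L^1.\tag{6}$$

## 3 Convergence theorems

**Theorem 1.** *Assume Condition 2.1. Let $X$ be symmetric with $X\rightsquigarrow x=a\mathbf i+m\mathbf j+x_0$, where $x_0\in\mathcal D$.*

1. *Let $f$ be Lipschitz. The map $h\mapsto f(L_h)\mathbf i$ extends to a Lipschitz map $h\mapsto f\{h\}$ on the symmetric elements of $\mathbb R\mathbf i\oplus\mathcal D$. If $f_\infty(m)=\lim_{r\to\infty}f(rm)/r$ exists, then*
$$\sqrt n\,f(X/\sqrt n)\rightsquigarrow f_\infty(m)\mathbf j+f\{a\mathbf i+x_0\}.$$
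2. *Let $\varphi,\varphi_0$ be Lipschitz. The matrix with off-diagonal entries $\varphi(X_{ij})$ and diagonal entries $\sqrt n\,\varphi_0(X_{ii}/\sqrt n)$ has the limit $\varphi_0(a)\mathbf i+\varphi(m+x_0)$, where $m+x_0$ is read as a random variable.*
3. *There are closed convex sets $\mathcal K_1,\mathcal K_2\subset H$, independent of $X$, whose metric projections $\Pi_1,\Pi_2$ satisfy $P_1X\rightsquigarrow\Pi_1x$ and $P_2X\rightsquigarrow\Pi_2x$.*

*Proof.* The proof has four steps.

**Step 1. Part (1) for $m=0$.** Let $h\in\mathbb R\mathbf i\oplus\mathcal D$ be finite and symmetric. Complexify and take $z\notin\mathbb R$. Given $\varepsilon>0$, choose a finite $g$ with $\|(L_h-z)g-\mathbf i\|\le\varepsilon$. By Lemma 7,
$$\limsup_n\|(M_h/\sqrt n-z)M_g-\mathbf I\|_{L^2}\le\varepsilon.$$
The resolvents of $M_h/\sqrt n$ and $L_h$ both have operator norm at most $1/|\operatorname{Im}z|$. Hence
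$$\sqrt n\,f(M_h/\sqrt n)\rightsquigarrow f(L_h)\mathbf i\tag{7}$$
for $f(r)=(r-z)^{-1}$. These functions span a uniformly dense subspace of $C_0(\mathbb R)$, so (7) holds on $C_0(\mathbb R)$.

For Lipschitz $f$ and $R\ge1$, a cutoff gives $f_R\in C_0(\mathbb R)$ with $|f(r)-f_R(r)|\le c_fr^2/R$. By Lemma 7, $\|n^{-1/2}M_h^2\|_{L^2}$ is bounded. Letting $R\to\infty$ in (2) proves (7) for $f$.

Lemma 1 and (7) show that $h\mapsto f(L_h)\mathbf i$ is Lipschitz. It therefore extends by continuity, and (2) gives the claim for general $X$.

**Step 2. Part (1) for general $m$.** Put $Q=I-\mathbf J/n$ and $X'=Q(X-m\mathbf J)Q$. By (5), $\|M_h\mathbf J/n\|_{L^2}\to0$ for finite $h\in\mathbb R\mathbf i\oplus\mathcal D$. Hence $X'\rightsquigarrow a\mathbf i+x_0$, and we may replace $X$ by $X'+m\mathbf J$. Since $X'\mathbf J=0$,
$$\sqrt n\,f\Big(\frac{X'+m\mathbf J}{\sqrt n}\Big)=\sqrt n\,f\Big(\frac{X'}{\sqrt n}\Big)+\frac{f(m\sqrt n)-f(0)}{\sqrt n}\,\mathbf J.$$
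Now apply Step 1.

**Step 3. Part (2).** By (2) we may take $X=a\mathbf I+M_h$ with $h\in L^2(\Omega)$ finite. The diagonal entries of $X$ equal $a\sqrt n+m$, which settles the diagonal.

Finite elements are polynomials in $\arctan\xi$ and the Gaussians, so they are dense in $L^4(\Omega)$. For $z\notin\mathbb R$ we can thus choose a finite $g$ with $\|(h-z)g-1\|\le\varepsilon$. By Lemma 7, the $L^2$ norm of $(M_h(1,2)-z)M_g(1,2)-1$ has upper limit at most $\varepsilon$. Dividing by $M_h(1,2)-z$ proves the claim for $\varphi(r)=(r-z)^{-1}$. The passage to Lipschitz $\varphi$ is as in Step 1, because $h^2\in L^2(\Omega)$ and $M_h(1,2)^2$ is bounded in $L^2$.

**Step 4. Part (3).** Parts (1) and (2) give maps $\Pi_1,\Pi_2:H\to H$ with the stated limits:
$$\Pi_1x=m_+\mathbf j+(\cdot)_+\{a\mathbf i+x_0\},\qquad\Pi_2x=\min(d_U,\max(a,d_L))\,\mathbf i+[m+x_0].\tag{8}$$
They inherit from $P_1,P_2$ nonexpansiveness, idempotence, and the inequality $\langle x-\Pi_ix,\Pi_ix'-\Pi_ix\rangle\le0$. So $\Pi_i$ is the metric projection onto the closed convex set $\mathcal K_i=\operatorname{Fix}\Pi_i$. ∎

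Fix $m_0\in(\ell,u)$ with $m_0>0$, and a finite $d_0\in[d_L,d_U]$ with $d_0>0$. Let $X^0$ have diagonal entries $d_0\sqrt n$ and off-diagonal entries $m_0$. For large $n$ it is a positive definite point of $K$. Its limit $d_0\mathbf i+m_0\mathbf j$ lies in $\mathcal K=\mathcal K_1\cap\mathcal K_2$, so we can define
$$x^*=P_{\mathcal K}\,\xi.$$

Theorem 1 does not by itself identify the limit of $X^*$. That requires an error bound for the pair $K_1,K_2$ that is uniform in $n$. We obtain a sufficient substitute from the randomness of $C$.

**Theorem 2.** *Under Condition 2.1, $X^*\rightsquigarrow x^*$.*

*Proof.* For $\lambda\ge1$, let $X^\lambda$ minimize $\|X-C\|^2+\lambda\operatorname{dist}(X,K_1)^2$ over $K_2$. Define $x^\lambda\in H$ in the same way. Comparison with $X^*$ gives
$$\|X^\lambda-C\|^2+\lambda\operatorname{dist}(X^\lambda,K_1)^2\le\|X^*-C\|^2.\tag{9}$$

**Step 1. $X^\lambda\rightsquigarrow x^\lambda$, and $x^\lambda\to x^*$ as $\lambda\to\infty$.** The matrix $X^\lambda$ is the fixed point of
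$$\Theta(X)=P_2\big((C+\lambda P_1X)/(1+\lambda)\big),$$
a contraction with ratio $\lambda/(1+\lambda)$. The point $x^\lambda$ is fixed by the corresponding map on $H$. Take a symmetric $X\rightsquigarrow x^\lambda$. Theorem 1 gives
$$\|X^\lambda-X\|_{L^2}\le(1+\lambda)\|\Theta(X)-X\|_{L^2}\to0.$$

By the analogue of (9) in $H$, the family $x^\lambda$ is bounded. Each of its weak cluster points lies in $\mathcal K$ and is no farther from $\xi$ than $x^*$ is. So $x^\lambda\to x^*$ weakly. Since $\|x^\lambda-\xi\|\le\|x^*-\xi\|$, the convergence is strong.

By (2), it remains to prove
$$\lim_{\lambda\to\infty}\limsup_n\|X^\lambda-X^*\|_{L^2}=0.\tag{10}$$

**Step 2. Reduction to bounded Lipschitz data.** Both $X^\lambda$ and $X^*$ are proximal mappings of $C$, so they are nonexpansive in $C$. Write the entries $C_{ij}$, $i<j$, as one fixed function of independent standard Gaussians. This function can be approximated in $L^2$ by bounded Lipschitz functions. It thus suffices to prove (10) when it is bounded and Lipschitz.

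Below, $c$ and $c_1$ denote constants that depend only on this function and the bounds. Put $Y=X^\lambda$ and $\bar Y=\mathbb EY$. By (9) and comparison with $X^0$, we have surely
$$\|X^*\|\le c,\qquad\|Y\|\le c,\qquad\operatorname{dist}(Y,K_1)\le c\lambda^{-1/2}.$$

By permutation symmetry, $\bar Y\in K_2$ has a constant diagonal $\bar d\sqrt n$ and constant off-diagonal entries $\bar m$, with $\bar d,\bar m$ bounded. Pairing with $\mathbf J\succeq0$ gives $\bar m\ge-c\lambda^{-1/2}-o(1)$. Replacing $\bar m$ by $\bar m_+$ and $\bar d$ by $\max(\bar d,\bar m_+/\sqrt n)$ gives a point of $K$ for large $n$. Hence
$$\operatorname{dist}(\bar Y,K)\le c\lambda^{-1/2}+o(1).\tag{11}$$

**Step 3. $Y-\bar Y$ is nearly orthogonal to $\mathcal N_\delta$.** For a fixed $N$, the function $\langle N,Y\rangle$ of the Gaussians has Lipschitz constant at most $c\|N\|/n$. Apply Lemma 2 to the centers of the balls in Lemma 5, and use $\|Y-\bar Y\|\le c$. For each fixed $\delta\le1/10$, with probability tending to one,
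$$\sup_{N\in\mathcal N_\delta}|\langle N,Y-\bar Y\rangle|\le c\sqrt{\delta\log(1/\delta)}.\tag{12}$$

**Step 4. Truncation of the multipliers.** Since $X^0\in K_2\cap\operatorname{int}K_1$, we can write
$$X^*-C=Z-\Gamma,$$
where $Z\succeq0$, $ZX^*=0$, and $\Gamma$ is normal to $K_2$ at $X^*$. Then
$$\langle Z,X^0\rangle+\langle\Gamma,X^*-X^0\rangle=\langle X^*-C,X^0-X^*\rangle\le c.$$
Here $X^0\succeq\frac12d_0\mathbf I$ for large $n$. Every product $\Gamma_{ij}(X^*_{ij}-X^0_{ij})$ is nonnegative, and for $i\ne j$ it is at least $|\Gamma_{ij}|\min(1,u-m_0,m_0-\ell)$.

Let $\nu$ give mass $1/n$ to each eigenvalue of $Z/\sqrt n$ and mass $n^{-2}$ to each $|\Gamma_{ij}|$, $i\ne j$. The preceding bounds give $\int r\,d\nu(r)\le c_1$.

Fix a large integer $M$. We have $\sum_{k\in\mathbb Z}\min(r^2/2^k,2^k)\le4r$ for $r\ge0$. Therefore some $R\in\{2^M,2^{M+1},\dots,2^{2M-1}\}$ satisfies
$$\int\min(r^2/R,R)\,d\nu(r)\le4c_1/M.\tag{13}$$
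Let $Z'$ be the spectral part of $Z$ with eigenvalues at most $R\sqrt n$. Let $\Gamma'$ keep the off-diagonal entries of $\Gamma$ of modulus at most $R$. Put
$$N=(Z-Z')-(\Gamma-\Gamma')=X^*-C-Z'+\Gamma'.$$
By (13) and $R\ge M$, each of $\|Z'\|,\|\Gamma'\|,\|N\|$ is at most $c\sqrt{R/M}$.

Also by (13), with $\delta=4c_1/(MR)$, the matrix $Z-Z'$ has rank at most $\delta n$, and $\Gamma-\Gamma'$ has at most $\delta n^2$ nonzero off-diagonal entries. There are only $M$ possible values of $\delta$, and each has $\log(1/\delta)\le cM$. So (12) gives, with probability tending to one,
$$|\langle N,Y-\bar Y\rangle|\le c\sqrt{R/M}\cdot R^{-1/2}=cM^{-1/2}.\tag{14}$$

**Step 5. Proof of (10).** At $X^*$, the matrices $-Z'$, $\Gamma'$ and $-N$ are normal to $K_1$, $K_2$ and $K$, respectively. By (9),
$$\begin{aligned}\tfrac12\|Y-X^*\|^2&\le-\langle X^*-C,Y-X^*\rangle\\&=\langle-Z'+\Gamma'-N,\ Y-X^*\rangle\\&\le\|Z'\|\operatorname{dist}(Y,K_1)+\|N\|\operatorname{dist}(\bar Y,K)+|\langle N,Y-\bar Y\rangle|.\end{aligned}$$
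Since $\|Y-X^*\|$ is bounded, (11) and (14) yield
$$\limsup_n\mathbb E\|Y-X^*\|^2\le c\big(2^M\lambda^{-1/2}+M^{-1/2}\big).$$
Let $\lambda\to\infty$ and then $M\to\infty$. ∎

**Corollary 1.** *Assume Condition 2.1. Let $X_k$ be the MRHSD iterates for $T=P_1P_2$ and $F(X)=X-C$, started at $\mathbf J$, with parameters that satisfy Lemma 4 and do not depend on $n$. Then*
$$\lim_{k\to\infty}\lim_{n\to\infty}\|X_k-X^*\|_{L^2}=0.$$

*Proof.* By Theorem 1, $X_k\rightsquigarrow x_k$, where $x_k$ are the MRHSD iterates in $H$ for $\Pi_1\Pi_2$. The inner limit equals $\|x_k-x^*\|$ by Theorem 2. Since $\mathcal K\ne\emptyset$, we have $\operatorname{Fix}(\Pi_1\Pi_2)=\mathcal K$, and Lemma 4 applies. ∎

## 4 Explicit solution and implementation

In this section $d_L=d_U=d>0$. Let $G$ be a standard Gaussian independent of $\xi$. Let $\Lambda$ have the semicircle density $(2\pi)^{-1}\sqrt{4-r^2}$ on $[-2,2]$. For $-2<y\le2$ put
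$$A(y)=\mathbb E(\Lambda+y)_+,\qquad B(y)=\operatorname{Var}(\Lambda+y)_+,\qquad\chi(y)=\mathbb E\,\Lambda(\Lambda+y)_+.$$

Our unknowns are $t\in(0,1)$, $v>0$, $s\in\mathbb R$ and $y\in(-2,2)$. They define
$$\Phi=[t\xi+vG+s],\qquad m=\mathbb E\Phi,\qquad\theta=\mathbb P(\ell<\Phi<u),\qquad w=d/A(y).$$
The four equations are
$$\begin{aligned}\operatorname{Var}\Phi&=w^2B(y),&v^2\theta^2&=w^2\big(B(y)-\chi(y)^2\big),\\(1-t)\theta&=1-\chi(y),&\min\{m,\ s-(1-t)m\}&=0.\end{aligned}\tag{15}$$
We will obtain a solution from a scalar minimization problem, which uses the following function.

**Lemma 8.** *The map $y\mapsto\rho=d\sqrt B/A$ is a decreasing bijection from $(-2,2]$ onto $[d/2,\infty)$. Define $\omega_d(\rho)=d\sqrt{B-\chi^2}/A$ on this range, and $\omega_d=0$ on $[0,d/2]$. Then $\omega_d$ is differentiable and nondecreasing. For $\rho>d/2$,*
$$0<B<\chi<1,\qquad\omega_d>0,\qquad\omega_d\,\omega_d'=(1-\chi)\rho.$$

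*Proof.* Put $p=\mathbb P(\Lambda>-y)$ and $Q=\mathbb E(\Lambda+y)_+^2=\chi+yA$. Then $A'=p$, $Q'=2A$ and $\chi'=A-yp$. Hence
$$(B/A^2)'=2(A^2-pQ)/A^3,\qquad(\chi^2/A^2)'=\chi\,(B/A^2)'.$$
The first derivative is negative on $(-2,2]$ by the Cauchy–Schwarz inequality. Moreover $\rho=d/2$ at $y=2$, and $Q/A^2\ge1/p\to\infty$ as $y\downarrow-2$. This proves the bijection. It also shows that the derivative of $\omega_d^2$ with respect to $\rho^2$ is $1-\chi$.

For $|y|<2$ we have $\chi-B=A\,\mathbb E(\Lambda+y)_->0$ and $1-\chi=-\mathbb E\Lambda(\Lambda+y)_->0$. Finally, $1-\chi=O((2-y)^{5/2})$, so $\omega_d(\rho)^2=O((\rho-d/2)^{7/2})$. Thus $\omega_d'(d/2)=0$. ∎

Write sd for the standard deviation, and define
$$V(d)=\min\Big\{\mathbb E(\Phi-\xi)^2:\ \Phi\in L^2(\xi,G),\ \ \ell\le\Phi\le u,\ \ \mathbb E\Phi\ge0,\ \ \mathbb E\,\Phi G\ge\omega_d(\operatorname{sd}\Phi)\Big\}.\tag{16}$$
Without the last constraint, the minimizer is $\Phi_0=[\xi+s_0]$, where $s_0$ is the least nonnegative number with $\mathbb E\Phi_0\ge0$. Put $\rho_0=\operatorname{sd}\Phi_0$.

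**Theorem 3.** *Assume Condition 2.1 with $d_L=d_U=d>0$.*

- *(a) If $d\ge2\rho_0$, put $\Phi=\Phi_0$ and $\Psi=d+\rho_0\Lambda$.*
- *(b) If $d<2\rho_0$, then (15) has a solution. For any solution, put $\Phi=[t\xi+vG+s]$ and $\Psi=w(\Lambda+y)_+$.*

*In both cases the following hold in probability as $n\to\infty$.*

1. *The empirical law of the pairs $(C_{ij},X^*_{ij})$, $i\ne j$, converges weakly to the law of $(\xi,\Phi)$.*
2. *The empirical law of the eigenvalues of $X^*/\sqrt n$ converges weakly to the law of $\Psi$.*
3. *$n^{-2}\|X^*-C\|_F^2\to d^2+\mathbb E(\Phi-\xi)^2=d^2+V(d)$.*

*Proof.* The proof has six steps.

**Step 1. Spectral functions on $\mathcal P$.** Let $p\in\mathcal P$ be a finite symmetric unit vector. Then $L_p=R_p+R_p^*$, so $L_p\mathbf i=p$ and $L_pp^{\otimes k}=p^{\otimes(k+1)}+p^{\otimes(k-1)}$ for $k\ge1$. This is the recurrence of the orthonormal polynomials $u_k$ of $\Lambda$. For Lipschitz $f$ it follows that
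$$f\{p\}=\sum_{k\ge0}\mathbb E\big(f(\Lambda)u_k(\Lambda)\big)\,p^{\otimes k}.\tag{17}$$
By continuity, (17) holds for every symmetric unit vector $p\in\mathcal P$. The terms with $k\ge2$ belong to $\mathcal S$.

**Step 2. Case (a).** Single edges are blocks, so $\Phi_0-\mathbb E\Phi_0\in\mathcal P$. Since $d+\rho_0\Lambda\ge0$, equations (8) and (17) show that $d\mathbf i+\Phi_0\in\mathcal K$.

By (8), every element of $\mathcal K$ has the form $d\mathbf i+\Phi'$ with $\ell\le\Phi'\le u$ and $\mathbb E\Phi'\ge0$. Among such $\Phi'$, the variable $\Phi_0$ is nearest to $\xi$. Hence $x^*=d\mathbf i+\Phi_0$. Also $\Phi_0$ is feasible, and so optimal, in (16).

Steps 3–5 treat case (b).

**Step 3. A minimizer of (16) solves (15).** The feasible set contains the constant $m_0$. It is weakly closed, because sd is weakly lower semicontinuous and $\omega_d$ is continuous and nondecreasing. So a minimizer $\Phi$ exists. Put $m=\mathbb E\Phi$, $\rho=\operatorname{sd}\Phi$, and
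$$\mathcal C=\{\Phi':\ell\le\Phi'\le u,\ \mathbb E\Phi'\ge0\},\qquad\Delta(\Phi')=\mathbb E\Phi'G-\omega_d(\operatorname{sd}\Phi').$$
The function $\Delta$ is differentiable by Lemma 8. Since $\Delta(\Phi_0)<0$, we have $\Phi\ne\Phi_0$. This forces $\Delta(\Phi)=0$, for otherwise $\Phi$ would be a local minimizer on $\mathcal C$.

There is a direction into $\mathcal C$ along which $\Delta$ has positive derivative at $\Phi$. If $\rho\le d/2$, move toward any $\Phi'\in\mathcal C$ with $\mathbb E\Phi'G>0$. If $\rho>d/2$, move toward the constant $m$. The derivative is then
$$\rho\omega_d'-\omega_d=\frac{d^2\chi(\chi-B)}{A^2\omega_d}>0.$$

The Lagrange multiplier rule now gives a multiplier $\eta\ge0$ for $\Delta\ge0$. Since $u>0$, it also gives a multiplier $\zeta\ge0$ for $\mathbb E\Phi\ge0$, with $\zeta m=0$. Put $\kappa=\eta\,\omega_d'(\rho)/\rho$, read as zero if $\rho\le d/2$. Stationarity says that $\xi+\eta G+\zeta-\kappa(\Phi-m)-\Phi$ is almost surely normal to $[\ell,u]$ at $\Phi$. Equivalently,
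$$\Phi=[t\xi+vG+s],\qquad t=\frac1{1+\kappa},\quad v=t\eta,\quad s=t\zeta+(1-t)m.$$

If $\eta=0$, then $\Phi$ would minimize over $\mathcal C$, which is impossible. So $v>0$ and $\theta>0$. Gaussian integration by parts gives $\omega_d(\rho)=\mathbb E\Phi G=v\theta>0$. Thus $\rho>d/2$, $\kappa>0$ and $t\in(0,1)$.

Let $y$ correspond to $\rho$ in Lemma 8. The first two equations of (15) then hold. The third follows from $1-t=t\kappa=v(1-\chi)/\omega_d(\rho)$, and the fourth from the conditions on $\zeta$ and $m$.

**Step 4. A contraction.** Take any solution of (15), and put $\alpha=w\chi$ and $\beta=v\theta$. Then $\alpha^2+\beta^2=w^2B=\operatorname{Var}\Phi$. For symmetric unit vectors $p\in\mathcal P$ and $g\in\mathcal S$, define $\mathsf F(p)$ and $\mathsf G(g)$ by
$$\begin{aligned}\Pi_1(wp+wy\mathbf i)&=d\mathbf i+\alpha p+\beta\,\mathsf F(p),\\ \Pi_2(t\xi+vg+s\mathbf j)&=d\mathbf i+m\mathbf j+\beta g+\alpha\,\mathsf G(g).\end{aligned}\tag{18}$$
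By (17), $\mathsf F(p)$ is a symmetric unit vector of $\mathcal S$.

By (4), the pair $(\xi,g)$ has the law of $(\xi,G)$, and
$$\mathbb E\big([t\xi+vg+s]\,g'\big)=v\theta\,\langle g,g'\rangle,\qquad\forall g'\in\mathcal S.$$
So $\mathsf G(g)$ is orthogonal to $\mathbf i$, $\mathbf j$ and $\mathcal S$. It is therefore a symmetric unit vector of $\mathcal P$.

Apply Lemma 1 to the two projections in (18), and use $\mathcal P\perp\mathcal S$:
$$\begin{aligned}\alpha^2\|p-p'\|^2+\beta^2\|\mathsf F(p)-\mathsf F(p')\|^2&\le w\alpha\,\|p-p'\|^2,\\ \beta^2\|g-g'\|^2+\alpha^2\|\mathsf G(g)-\mathsf G(g')\|^2&\le v\beta\,\|g-g'\|^2.\end{aligned}\tag{19}$$
It follows that $\mathsf G\circ\mathsf F$ has Lipschitz constant at most
$$q=\sqrt{\frac{(1-\chi)(1-\theta)}{\chi\,\theta}}.\tag{20}$$
By (15), $\chi+\theta-1=t\theta>0$, so $q<1$. The symmetric unit vectors of $\mathcal P$ form a complete metric space, which contains $(\xi-\mathbb E\xi)/\operatorname{sd}\xi$. Hence $\mathsf G\circ\mathsf F$ has a fixed point $p$. Put $g=\mathsf F(p)$.

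**Step 5. The fixed point gives $x^*$.** Let $\hat x=d\mathbf i+m\mathbf j+\alpha p+\beta g$. By (8), (18) and $m\ge0$,
$$\hat x=\Pi_1(wp+wy\mathbf i+m\mathbf j)=\Pi_2(t\xi+vg+s\mathbf j).\tag{21}$$
So $\hat x\in\mathcal K$, and the vectors
$$n_1=(w-\alpha)p-\beta g+(wy-d)\mathbf i,\qquad n_2=t\xi+vg+s\mathbf j-\hat x$$
are normal at $\hat x$ to $\mathcal K_1$ and $\mathcal K_2$, respectively. The third equation of (15) gives $v=(1-t)\beta/(1-\chi)$. Therefore, for some real $r$,
$$t(\xi-\hat x)=n_2+\frac{(1-t)\chi}{1-\chi}\,n_1-\big(s-(1-t)m\big)\mathbf j+r\mathbf i.$$
Every $x\in\mathcal K$ has $\langle\mathbf i,x-\hat x\rangle=0$ and $\langle\mathbf j,x\rangle\ge0$. With the fourth equation of (15), this gives $\langle\xi-\hat x,x-\hat x\rangle\le0$. Hence $\hat x=x^*$.

**Step 6. The limits.** In both cases, $x^*-d\mathbf i$ is a random variable whose joint law with $\xi$ is that of $\Phi$. Assertion (3) follows from Theorem 2 and (6). The limit equals $d^2+V(d)$ by Step 2 in case (a), and by applying Steps 4–5 to the minimizer of Step 3 in case (b).

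For assertion (1), apply Theorem 1(2) with $\varphi=\cos$ and $\varphi=\sin$ to linear combinations of $C$ and $X^*$. Pairing with $\mathbf J$ and using (6) gives convergence of the empirical characteristic functions.

For assertion (2), Step 2 and (21) show that $x^*=\Pi_1(a\mathbf i+a'p+m'\mathbf j)$ for constants $a,a',m'$ such that $(a+a'\Lambda)_+=\Psi$. Here $p\in\mathcal P$ is a symmetric unit vector, and its term is absent if $\rho_0=0$. Take a symmetric $X\rightsquigarrow a\mathbf i+a'p+m'\mathbf j$. Then $\|X^*-P_1X\|_{L^2}\to0$. For bounded Lipschitz $f$, apply Theorem 1(1) to $r\mapsto f(r_+)$ and pair with $\mathbf I$. By Lemma 1, (6) and (17), $n^{-1}\operatorname{tr}f(X^*/\sqrt n)\to\mathbb Ef(\Psi)$. ∎

The contraction in Step 4 can be run on matrices. Its parameters depend only on $\ell,u,d$ and the law of $\xi$.

**Algorithm.** Solve (15), and put $\alpha=w\chi(y)$ and $\beta=v\theta$. Start from $U_0=(C-(\mathbb E\xi)\mathbf J)/\operatorname{sd}\xi$. For $k\ge0$ compute

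Step 1: $W_k=\beta^{-1}\big(wP_1(U_k+y\mathbf I)-d\mathbf I-\alpha U_k\big)$,

Step 2: $X_k=P_2(tC+vW_k+s\mathbf J)$,

Step 3: $U_{k+1}=\alpha^{-1}\big(X_k-d\mathbf I-m\mathbf J-\beta W_k\big)$.

**Theorem 4.** *In case (b) of Theorem 3, with $q<1$ given by (20), every fixed $k\ge0$ satisfies*
$$\lim_{n\to\infty}\|X_k-X^*\|_{L^2}\le2w\,q^k.$$

*Proof.* By Theorem 1, $U_k\rightsquigarrow p_k$ and $W_k\rightsquigarrow g_k$, where $g_k=\mathsf F(p_k)$ and $p_{k+1}=\mathsf G(g_k)$. Hence $\|p_k-p\|\le2q^k$. By Theorem 2 and (19), the square of the limit equals
$$\alpha^2\|p_{k+1}-p\|^2+\beta^2\|g_k-g\|^2\le\frac{\beta^2}{\theta}\|g_k-g\|^2\le\frac{w^2\chi(1-\chi)}{\theta}\|p_k-p\|^2.$$
Finally, $\chi(1-\chi)/\theta=\chi(1-t)\le1$. ∎

## 5 Test examples

The examples below are consequences of the theorems. We report no numerical experiments.

**Example 1 (the data of [1]).** The off-diagonal data in [1] are drawn from $(-1,1)$, and the bounds are $u=-\ell=0.1$. If the draws are independent and uniform, symmetrization gives $\xi$ the density $1-|r|$ on $[-1,1]$. Then
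$$\rho_0^2=u^2-\tfrac43u^3+\tfrac12u^4,\qquad2\rho_0\approx0.187.$$
A unit diagonal with $100\le n\le500$ corresponds to $d$ between about $0.045$ and $0.1$. These values are all in case (b). Our theorems keep $d$ fixed as $n$ grows, so they do not cover the limit in which both the unit diagonal and the bound $0.1$ are kept fixed.

**Example 2 (a linear objective).** Let $\ell,u$ be finite and $d_L=d_U=d>0$. Then, in probability,
$$\max_{X\in K}\langle C,X\rangle\to\max\mathbb E\,\xi\Phi,$$
where $\Phi$ ranges over the feasible set of (16). To see this, apply Theorem 3(3) to $RC$, expand the squares and divide by $2R$. The terms quadratic in $X$ and $\Phi$ are $O(1/R)$, uniformly in $n$. Now let $R\to\infty$.

**Example 3 (a free diagonal).** For general $d_L,d_U$, the points of $\mathcal K$ with positive $\mathbf i$-coefficient are dense in $\mathcal K$. Theorems 2 and 3 therefore give
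$$\mathbb E\|X^*-C\|^2\to\inf\{d^2+V(d):\ d_L\le d\le d_U,\ 0<d<\infty\}.$$
Take $\ell=d_L=0$, $u=d_U=\infty$ and $\xi$ standard Gaussian. Then $K$ is the cone of doubly nonnegative matrices, and $\|X^*\|^2=\|C\|^2-\|X^*-C\|^2$. The statistical dimension [11] of this cone is consequently
$$\frac{n^2}2\Big(1-\inf_{d>0}\{d^2+V(d)\}+o(1)\Big).$$

## 6 Conclusions and discussions

Under Condition 2.1, problem (1) and the MRHSD iterates converge to a variational inequality and its iterates in one Hilbert space. For a fixed diagonal $d\sqrt n$, we found the limiting value, entry law and spectral law. Below the threshold $d=2\rho_0$, we also found an iteration that needs $O(\log(1/\varepsilon))$ projections for normalized accuracy $\varepsilon$ once $n$ is large. The solution is explicit because $\mathcal D$ splits into a part $\mathcal P$ with semicircular spectra and a part $\mathcal S$ with Gaussian entries.

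All limits are in normalized Frobenius norm, and we give no rate in $n$. In case (b) the spectral law has an atom of mass $\mathbb P(\Lambda\le-y)$ at zero. This determines the proportion of eigenvalues of order $\sqrt n$, but we have not shown that the others vanish exactly. The proof of Theorem 2 also uses that the off-diagonal bounds are constant. The exact rank and the case of random bounds are not settled here.
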